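# Is the Best Extended-Network Bound for the Deterministic Interference Channel Computable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outer bounds for a deterministic interference channel (DIC) can be derived by replicating its users and applying the generalized cut-set bound to the resulting *extended network*. We ask how many replicas are needed to approach the best such bound on the symmetric rate. We consider DICs with arbitrary finite alphabets and no injectivity assumption. For two users with $d$-bit outputs, $O(1+d/\epsilon)$ replicas give the best bound to within $\epsilon$. For three users, no algorithm approximates the best bound to within any fixed number of bits, so no computable number of replicas suffices. We also construct six-user binary linear DICs whose sum capacity is explicit and achieved without coding, and for which the best bound is tight if and only if a given Turing machine halts.

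## I. Introduction

Converse proofs for interference channels are usually found one channel at a time. Kiamari and Avestimehr [1] proposed a general procedure. One replicates the users, wires the replicas so that every code for the original channel still works, and applies the generalized cut-set (GCS) bound of [2]. They showed that this recovers the capacity regions of the two-user DIC of El Gamal and Costa [3] and of the symmetric three-user DIC of Gou and Jafar [4]. They later found the capacity region of the symmetric injective $K$-user DIC [5]. Replication was introduced independently for MIMO networks by Yuan, Sun and Jafar [6], and a similar idea underlies the inflation technique of causal inference [7].

The procedure does not say which extended network to use. In [1] a network is designed by hand for each inequality, and several inequalities are obtained by letting the number of replicas grow without bound. It is remarked in [6] that searching for the best wiring may be computationally cumbersome.

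In this paper, we ask whether this search can be automated at all. We show that the answer changes between two and three users. For two users, a network of explicitly bounded size is always nearly optimal. For three users, the limit of the bounds cannot be approximated by any algorithm, even if only one receiver suffers interference. For six users the same holds for binary linear channels whose capacity we determine exactly. In both negative results the alphabets are unbounded, and the injectivity condition of [3]–[5] is not imposed.

Several recent works prove that *capacities* of networks are uncomputable; see [8] and the references there. Such results imply that a computable family of outer bounds cannot always be tight. They do not determine whether the limit of that family is computable, which is our question. Our source of undecidability is the work of Bowen, Chapman, Lubotzky and Vidick on the Aldous–Lyons conjecture [9], [10]. It has previously been applied to local statistics of graphs [11] and to quantum capacity [12].

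Section II gives the model and the results, and Section III recalls the theorem of [9], [10]. Sections IV, V and VI treat two, three and six users, respectively. Two lemmas are proved in the appendices.

## II. System Model and Main Results

A $K$-user DIC has finite alphabets and outputs $Y_j=f_j(X_1,\dots,X_K)$. It is specified by the tables of the $f_j$. It is *binary linear* if all signals are binary vectors and every $f_j$ is linear over $\mathbb F_2$. Transmitter $j$ has an independent message for receiver $j$. We write $C_{\rm sym}$ for the largest $R$ such that $(R,\dots,R)$ lies in the capacity region. Logarithms are to base 2.

**Definition.** An *extended network* $\mathcal G$ is a finite, totally ordered set of replicas, with at least one replica of each user. Each replica $u$ of user $j$ *hears* exactly one replica of every other user. Its output $Y_u$ is $f_j$ applied to its own input $X_u$ and the inputs it hears. The number of replicas is $|\mathcal G|$.

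Let $p=p(q)\prod_i p(x_i|q)$. Given $Q$, let the replicas have independent inputs, those of user $i$ having law $p(x_i|Q)$. The GCS bound on the sum rate of $\mathcal G$ is

$$G_p(\mathcal G)=\sum_u H(Y_u\mid X_{<u},Y_{<u},Q).$$

The nested cuts of [2] correspond to ordered partitions of the replicas. Splitting a block only adds conditioning, so total orders give the strongest bounds. For $m\ge K$, define

$$\beta_m=\sup_p\ \min_{|\mathcal G|\le m}\frac{G_p(\mathcal G)}{|\mathcal G|},\qquad \beta=\lim_{m\to\infty}\beta_m .$$

By [1, Lemma 1] and [2], $C_{\rm sym}\le\beta\le\beta_m$. Each $\beta_m$ can be computed to any accuracy, because it involves finitely many networks and Carathéodory's theorem bounds the alphabet of $Q$.

**Theorem 1.** *For every two-user DIC whose output alphabets have at most $2^d$ symbols, and every integer $L\ge1$,*

$$\beta\le\beta_{2L+1}\le\beta+6d/L .$$

*In particular, $\beta$ can be computed to any accuracy.*

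**Theorem 2.** *Given a Turing machine $M$ and an integer $\theta\ge1$, one can compute an integer $r$ and a three-user DIC, with $Y_1=f_1(X_1)$ and $Y_2=f_2(X_2)$, such that $\beta\le r$ if $M$ halts and $\beta\ge r+\theta$ otherwise.*

**Theorem 3.** *Given $M$ and $\theta$ as above, one can compute an integer $r$ and a six-user binary linear DIC such that:*

1. *the sum capacity is $6r$, and uncoded transmission achieves $C_{\rm sym}=r$;*
2. *$\beta=r$ if $M$ halts, and $\beta\ge r+\theta$ otherwise.*

Consequently, in either of the last two classes and for any constant $c$, no computable function $m$ of the channel guarantees $\beta_m\le\beta+c$.

We will use the following description of the bound for binary linear channels. List the bits of $Y_{u_1},X_{u_1},Y_{u_2},X_{u_2},\dots$ in the order of the replicas, viewed as linear forms in the inputs. Let $G(\mathcal G)$ count the output bits that are not in the span of their predecessors. Then:

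- $G_p\le G$, with equality for uniform inputs;
- $G$ is additive over parallel subchannels;
- inserting one output bit in the list raises the count by $0$ or $1$, since it makes at most one later entry dependent.

A *private bit* is a one-bit subchannel from a transmitter to its own receiver.

## III. Overview of Subgroup Tests

A *test* consists of a finite set $S$, a finite set $W$ of words in the free group on $S$, and a nonempty family $\mathcal D$ of subsets of $W$. A *finite action* assigns to each $s\in S$ a permutation of a common nonempty finite set. Words act on the right. A point $x$ *passes* if $\{w\in W: xw=x\}\in\mathcal D$.

**Theorem 4** ([9, Theorems 7.3 and 7.4], [10, Theorem 2.31]). *From a Turing machine $M$ one can compute a test and a rational $\lambda>0$ with the following properties. If $M$ halts, there is a finite action in which every point passes. Otherwise, in every finite action at least a fraction $\lambda$ of the points fail.*

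In [9] a test is a distribution over finitely many such conditions. We have taken their conjunction, which preserves both statements. If this leaves $\mathcal D$ empty, then $M$ does not halt, and we use $W=\{1\}$ and $\mathcal D=\{\emptyset\}$. We write $\ell$ for the total length of the words in $W$.

## IV. The Two-User DIC

We prove Theorem 1 by breaking an extended network into small pieces. Fix $p$, and let $\gamma\le d$ be the minimum of $G_p(\mathcal G)/|\mathcal G|$ over $|\mathcal G|\le 2L+1$.

Consider any $\mathcal G$ with $n$ replicas, and draw an arc from each replica to the one it hears. Every connected component has exactly one cycle. From each component with more than $L$ vertices, remove a vertex of its cycle. This leaves rooted trees. As long as some tree has more than $L$ vertices, remove a deepest vertex whose subtree has more than $L$ vertices. Each of these two stages removes at most $n/L$ vertices. Thus the removed set $D$ has $|D|\le 2n/L$, and the remaining components have at most $L$ vertices.

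Let $P_u=(X_v,Y_v: v<u,\ v\notin D)$. Then

$$G_p(\mathcal G)\overset{(a)}{\ge}\sum_{u\notin D}H(Y_u|P_u,X_D,Y_D,Q)\overset{(b)}{\ge}\sum_{u\notin D}H(Y_u|P_u,X_D,Q)-d|D|,\tag{1}$$

where $(a)$ drops terms and adds conditioning. Step $(b)$ holds because $\sum_{u\notin D} I(Y_u;Y_D|P_u,X_D,Q)\le H(Y_D)$ by the chain rule.

Group the components into bins of between $L$ and $2L-1$ replicas, discarding fewer than $L$ replicas. Turn each bin into an extended network as follows. Put two new replicas first, one of each user, hearing each other. Redirect every arc that enters $D$ to the new replica of the same user.

The components are independent given $(X_D,Q)$, and each has at most one arc into $D$. Hence the terms of a bin in (1) equal its terms in the new network. For a bin of size $b$ they therefore sum to at least $\gamma b-2d$. There are at most $n/L$ bins, so

$$G_p(\mathcal G)\ge\gamma\,(n-2n/L-L)-4dn/L .$$

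Apply this to $k$ disjoint copies of $\mathcal G$ and let $k\to\infty$. We obtain $G_p(\mathcal G)/|\mathcal G|\ge\gamma-6d/L$, which proves Theorem 1. ∎

## V. The Three-User DIC

Suppose only receiver 3 suffers interference. An extended network is then a bipartite multigraph whose vertices and edges are ordered together. Its $n_1$ left vertices are the replicas of user 1, its $n_2$ right vertices are those of user 2, and its $n_3$ edges are those of user 3. We design the channel so that the GCS bound counts subgraphs of this graph.

### A. Functions that the GCS bound can express

A *probe* consists of finite-dimensional binary vector spaces $\mathcal X_1,\mathcal X_2$ and a distribution, with dyadic probabilities, on the linear forms on $\mathcal X_1\oplus\mathcal X_2$ together with a symbol *blank*.

Each vertex of $\mathcal G$ holds a variable in the space of its side. Each edge independently draws a blank or a form in the variables of its two endpoints. A non-blank edge is *redundant* if its form lies in the span of the forms of earlier edges and the coordinates of earlier vertices. Let $\rho(\mathcal G)$ be the expected number of redundant edges.

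A *cost* is a rational linear combination of $n_1,n_2,n_3$ and the functions $\rho$ of finitely many probes. Inserting or deleting an edge or an isolated vertex changes a cost by at most the sum of the absolute values of its coefficients.

**Lemma 1.** *Given a cost $\Phi$ and positive integers $D,t_0$, one can compute integers $t\ge t_0$ and $r_0$, and a DIC of the form in Theorem 2, such that*

- *$G_p(\mathcal G)\ge t\Phi(\mathcal G)+(r_0-1)|\mathcal G|$ for uniform $p$ and every $\mathcal G$;*
- *$G_p(\mathcal G)\le t\Phi(\mathcal G)+(r_0+1)|\mathcal G|$ for every $p$ and every $D$-regular $\mathcal G$.*

The proof is given in Appendix A.

### B. Counting subgraphs

A *pattern* $H$ is a connected bipartite multigraph with designated sides and $m\ge1$ edges, in which each vertex is declared *closed* or *open*. We associate a probe with it.

A vertex $v$ of $\mathcal G$ holds a bit $x_v[h,e]$ for every vertex $h$ of $H$ on its side and every edge $e$ at $h$. For closed $h$, these bits satisfy $\sum_e x_v[h,e]=0$. An edge $vv'$ of $\mathcal G$ draws each label $e=hh'\in E(H)$ with a small dyadic probability $\eta$, and is otherwise blank. The label $e$ gives the form $x_v[h,e]+x_{v'}[h',e]$.

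For $T\subseteq E(H)$, let $\rho_T$ belong to the probe in which labels outside $T$ are replaced by blanks. Define the cost

$$\Psi_H=\eta^{-m}\sum_{T\subseteq E(H)}(-1)^{m-|T|}\rho_T .$$

A *placement* is an injection $\varphi:E(H)\to E(\mathcal G)$ with connected image. It is a *copy* if, for every $h$, the images of the edges at $h$ share their endpoint on the side of $h$. It is *tidy* if all edges of its image precede all vertices of its image.

**Lemma 2.** *There are weights $\omega(\varphi)\in\{0,1\}$, independent of $\eta$, with the following properties.*

1. *If $\mathcal G$ is $D$-regular, then $|\Psi_H-\sum_\varphi\omega(\varphi)|\le C\eta|\mathcal G|$, with $C$ computable from $H$ and $D$.*
2. *A tidy placement has weight 1 if and only if it is a copy and $H$ has no open vertex.*
3. *Let $H$ be a path $h_0\cdots h_m$ in which only $h_m$ is open. Let $\varphi$ place it on a path $v_0\cdots v_m$ whose latest edge comes after $v_m$ and before $v_1,\dots,v_{m-1}$. Then $\omega(\varphi)=1$.*

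*Proof.* Let $k(\varphi,T)$ be the number of redundant edges when $\varphi(e)$ has label $e$ for $e\in T$ and all other edges are blank. Put $\omega(\varphi)=\sum_T(-1)^{m-|T|}k(\varphi,T)$.

Use the same random labels for all $T$. Whether an edge is redundant depends only on its cluster, that is, its connected component of labelled edges. If the cluster misses a label, the alternating sum over $T$ vanishes. A given edge lies in a cluster of more than $m$ edges with probability $O(\eta^{m+1})$. Every remaining cluster is a placement, and a given placement occurs as a cluster with probability $\eta^m(1-O(\eta))$. Each edge lies in boundedly many placements, and all constants are computable from $H$ and $D$. This proves statement 1.

Now fix $\varphi$ and $e\in E(H)$. Call a set $J\subseteq\{f:\varphi(f)\le\varphi(e)\}$ *balanced* if the following holds for every $h$ and every vertex $v>\varphi(e)$ on its side. The set of edges of $J$ at $h$ whose images end at $v$ is empty, or else $h$ is closed and this set consists of all edges of $H$ at $h$.

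This says exactly that the sum of the forms in $J$ depends only on vertices earlier than $\varphi(e)$. Thus $\varphi(e)$ is redundant for $T$ if and only if $e\in J\subseteq T$ for some balanced $J$.

Balanced sets are closed under intersection. So if any contains $e$, there is a least one, $J_e$. The contribution of $e$ to $\omega(\varphi)$ is 1 if $J_e=E(H)$, and 0 otherwise. Only the latest edge can contribute, so $\omega(\varphi)\in\{0,1\}$.

For tidy $\varphi$, connectivity forces a nonempty balanced set to be $E(H)$. For the latest edge, this set is balanced precisely under the conditions of statement 2. In statement 3, the set $E(H)$ is balanced for the latest edge, and a balanced set contains both or neither of the edges at each interior vertex. ∎

The next lemma translates Theorem 4 into subgraph counts. Encoding labels in an unlabelled graph is standard (see [9], [11]), as is the inversion in the proof (see [13]). Let $N_H(\mathcal G)$ be the number of copies of $H$.

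**Lemma 3.** *From $M$ one can compute an integer $D$ and a finite rational combination $F=c\,n_1+\sum_H c_HN_H$, over patterns without open vertices, with the following properties. If $M$ halts, then $F=0$ on some $D$-regular graph. Otherwise, $F\ge\lambda n_1$ on every $D$-regular graph.*

*Proof.* Let $S=\{s_1,\dots,s_k\}$ and $D=2^{k+1}-1$. For $0\le j\le k$, call a pair of vertices a *$j$-link* if the coefficient of $2^j$ in the binary expansion of its edge multiplicity is 1. A vertex is *proper* if it lies on exactly one $j$-link for each $j$. Let $s_j$ move a left vertex along its $j$-link and then back along a $0$-link.

A left vertex is *good* if all vertices within distance $2\ell$ are proper and it passes the test. Let $F$ count the left vertices that are not good.

If $M$ halts, take two copies of an action in which every point passes. Join $x$ on the left to $x$ on the right by one edge, and to $xs_j$ on the right by $2^j$ further edges. This graph is $D$-regular and has $F=0$.

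In any $D$-regular graph, $n_1=n_2$ and the $j$-links between proper vertices form a matching. Extend each matching to a bijection between the sides. This gives an action in which all good vertices pass. Hence $F\ge\lambda n_1$ if $M$ does not halt.

It remains to express $F$. Let $f(x,A)$ indicate that $x$ is not good in the subgraph with edge set $A$, and put

$$\hat f(x,A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}f(x,A').$$

Then $F=\sum_{x,A}\hat f(x,A)$. A term vanishes if some edge of $A$ has no endpoint within distance $2\ell$ of $x$ in $A$. So $F$ is a computable combination of $n_1$ and the numbers of subgraphs of finitely many connected types.

Finally, $N_H$ is a positive multiple of the number of subgraphs of type $H$, plus a combination of such numbers for connected types with the same number of edges and fewer vertices. This triangular system can be inverted. ∎

### C. Proof of Theorem 2

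We first control the order of the replicas. Let $m_0$ bound the numbers of edges of the patterns in Lemma 3. Let $P$ range over the paths of Lemma 2(3) with at most $m_0$ edges, starting on either side.

The image of an untidy placement contains a path $v_0\cdots v_m$ in which $v_m$ precedes the edge $v_0v_1$. Choose a shortest one. By minimality, each of $v_1,\dots,v_{m-1}$ comes after every edge of the path. So the path is a placement of some $P$ with weight 1. In a $D$-regular graph, each such path lies in boundedly many images. By Lemma 2(2), there is therefore a computable integer $\kappa$ with

$$\Big|\sum_H c_H\Big(N_H-\sum_{\varphi\text{ of }H}\omega(\varphi)\Big)\Big|\le\kappa\sum_P\ \sum_{\varphi\text{ of }P}\omega(\varphi).\tag{2}$$

Put $\mu=\lambda/(4D+8)$, so that $\lambda n_1=4\mu|\mathcal G|$ on $D$-regular graphs. Define

$$\Phi_1=c\,n_1+\sum_Hc_H\Psi_H+\kappa\sum_P\Psi_P-3\mu|\mathcal G| .$$

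Choose $\eta$ so that the errors from Lemma 2(1) total at most $\mu|\mathcal G|$.

If $M$ does not halt, (2) and Lemma 3 give $\Phi_1\ge0$ on all $D$-regular graphs. If $M$ halts, let $\mathcal G^*$ be the graph of Lemma 3, ordered with all edges first. Every placement in it is tidy, so $\Phi_1(\mathcal G^*)\le-2\mu|\mathcal G^*|$.

We next control the degrees. Let $\deg^-(v)$ count the edges at $v$ that precede $v$, and let $g(i)=1-2^{-i}$. Consider the probe in which each left vertex holds one bit and each edge draws that bit with probability $1/2$. It satisfies $n_3/2-\rho=\sum_{v\text{ left}}g(\deg^-(v))$. The same construction works on the right. Hence

$$\Pi=\sum_v\Big[g(D)+3\cdot2^{-D-2}(\deg(v)-D)-g(\deg^-(v))\Big]$$

is a cost, and $\Pi(\mathcal G^*)=0$. The increments of $g$ are at least $2^{-D}$ below $D$ and at most $2^{-D-1}$ above $D$. Thus $\Pi\ge2^{-D-2}\Delta$, where $\Delta=\sum_v|\deg(v)-D|$.

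Any graph can be made $D$-regular in three stages of at most $\Delta$ operations each. First delete edges at vertices of excess degree, which never increases $\Delta$. Then add isolated vertices to equalize the sides, noting that $D|n_1-n_2|\le\Delta$. Finally, insert the missing edges.

Let $\Lambda$ be the sum of the absolute coefficients of $\Phi_1$, and put $\Phi=\Phi_1+3\Lambda2^{D+2}\Pi$. If $M$ does not halt, then $\Phi\ge0$ on every graph. If $M$ halts, then $\Phi(\mathcal G^*)\le-2\mu|\mathcal G^*|$.

Apply Lemma 1 with $t_0\ge(\theta+2)/(2\mu)$. We get $\beta\ge r_0-1$ in the first case and $\beta\le r_0-1-\theta$ in the second. Take $r=r_0-1-\theta$. ∎

## VI. Linear Channels with Known Capacity

A linear channel cannot draw random labels, so we use additional users to carry the generators. Let $\Gamma$ be the free group on $a,b$. Consider finite sets $\mathcal T\subseteq\Gamma\setminus\{1\}$ and $\mathcal P\subseteq\mathcal T\times\Gamma$, and a finite action of $\Gamma$ on a set $\Omega$.

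A point $x$ is *covered* if $xt^2\ne x$ for some $t\in\mathcal T$. It is *consistent* if, for every $(t,g)\in\mathcal P$, each point occurs an even number of times in the list $x,\ xg,\ xt,\ xgt$. An *orbit* means an orbit of the subgroup $\langle t^2:t\in\mathcal T\rangle$.

**Lemma 4.** *From $M$ one can compute $\mathcal T\neq\emptyset$, $\mathcal P$ and a positive integer $L$ with the following properties. If $M$ halts, then for every odd $k\ge3$ there is a finite action in which all points are consistent and all orbits have at least $k$ points. Otherwise, every finite action has at least $|\Omega|/L$ points that are uncovered or inconsistent.*

The proof is given in Appendix B.

### A. The channel

The users are $A,B,C,E_1,E_a,E_b$. Let $\mathbb B$ be a ball around the identity in $\Gamma$ that contains all the words $t,t^2,g,gt$ above. Let $\mathbb B'$ be the ball of twice its radius.

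A user receives a form *masked* if it receives the form plus an input bit of its own that is used nowhere else. In a *transport* on a ball, $A$ and $B$ have input bits $A[w]$ and $B[w]$ for each $w$ in the ball. For $s\in\{1,a,b\}$, user $E_s$ receives $A[sw]+B[w]$ masked, whenever $w$ and $sw$ both lie in the ball.

We use four subchannels with separate inputs.

1. *Covering.* This is a transport on $\mathbb B$. In addition, $E_1$ receives $A[1]+A[t^2]$ masked for each $t\in\mathcal T$. Users $A$ and $B$ receive their own inputs.
2. *Ordering.* This is a transport on $\mathbb B'$. In addition, $C$ receives $A[1]$ masked. Users $A$ and $B$ receive their own inputs.
3. *Parity.* This is a transport on $\mathbb B$. In addition, $C$ receives $A[1]+A[g]+A[t]+A[gt]$ unmasked for each $(t,g)\in\mathcal P$. Users $A$ and $B$ receive nothing.
4. *Matching.* For each of the seven pairs $(j,i)$ of the form $(E_s,A)$, $(E_s,B)$ or $(C,A)$, user $i$ has two input bits. It receives them itself, and user $j$ receives them masked.

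In subchannels 1–3, let $A$ and $B$ send zeros, so that each masked output delivers one bit. In subchannel 4, let the two users of each pair use one bit each. We call the resulting rates *nominal*. The *slack* of $\mathcal G$ is $G(\mathcal G)$ minus the sum of the nominal rates of its replicas. Every masked output contributes exactly 1 to $G$.

Let $d$ bound the number of output bits of any user in subchannels 1–3 together. A *block* consists of subchannels 1–3 and $19d$ copies of subchannel 4. The channel of Theorem 3 consists of $6\theta L|\mathbb B'|$ parallel blocks, with private bits added so that all six nominal rates equal one integer $r$.

### B. Evaluating the bound

A finite action on $\Omega$ defines an extended network, which we call a *lift*. The replicas of each user are indexed by $\Omega$. Replica $E_{s,x}$ hears $A_x$ and $B_{xs}$, and $C_x$ hears $A_x$. The other wires carry no signal and can be ignored. Every network in which these seven wirings are bijections is a lift.

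Give the bits $A_x[w]$ and $B_x[w]$ the *address* $xw$. Each form of a transport adds two bits with the same address. Since a ball is connected, these forms link all bits with a given address.

*The halting case.* Use the action of Lemma 4. Put the replicas of the $E_s$ first, those of $C$ next, and those of $A$ and $B$ last. Subchannels 2 and 4 have slack 0, and so does subchannel 3, by consistency. The slack of subchannel 1 is the number of orbits, which is at most $|\Omega|/k$. Letting $k\to\infty$ gives $\beta\le r$. Since $r$ is achievable, $\beta=r$.

*The non-halting case.* First consider a lift with an arbitrary order. Let $\sigma_1,\sigma_2,\sigma_3\ge0$ be the slacks of subchannels 1–3.

In subchannel 1, one bit per orbit is undetermined even when all forms are known. So $\sigma_1$ is at least the number of uncovered points.

Call $x$ *late* if some $A_z$ or $B_z$ with $z\in x\mathbb B'$ precedes $C_x$. These are exactly the replicas that hold address $x$ in subchannel 2. For late $x$, flipping all bits with address $x$ changes the output of its first holder and nothing earlier. Different addresses flip disjoint sets of bits. So $\sigma_2$ is at least the number of late points.

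Let $x$ be inconsistent and not late. Some address $y\in x\mathbb B$ occurs an odd number of times in a parity form of $C_x$. Let $C_{x'}$ be the first replica of $C$ with such a form for $y$. It is no later than $C_x$, and $y\mathbb B\subseteq x\mathbb B'$, so it precedes all holders of $y$ in subchannel 3. Flipping address $y$ then shows that $C_{x'}$ contributes at least 1 to $\sigma_3$. Since $x'\in x\mathbb B'$, each $x'$ arises from at most $|\mathbb B'|$ points $x$.

Together with Lemma 4, these three estimates give

$$\sigma_1+\sigma_2+\sigma_3\ge\frac{|\Omega|}{L|\mathbb B'|}.\tag{3}$$

Now let $\mathcal G$ be arbitrary, with $n_i$ replicas of user $i$ and $n=\max_i n_i$. For each of the seven pairs, let $m_{ji}$ count the replicas of $i$ that are heard by some replica of $j$. Put

$$\Delta=\sum_{(j,i)}(n_i+n_j-2m_{ji}).$$

In subchannel 4, the pair $(j,i)$ contributes at least $2n_j+2(n_i-m_{ji})$ to $G$, while its nominal rates sum to $n_i+n_j$. So subchannel 4 has slack at least $\Delta$.

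The seven pairs connect all six users. Hence $n-n_i\le\Delta$ and $n-m_{ji}\le2\Delta$. We can therefore turn $\mathcal G$ into a lift with $|\Omega|=n$ by appending at most $5\Delta$ replicas and changing at most $14\Delta$ wires. Each operation changes $\sigma_1+\sigma_2+\sigma_3$ by at most $d$. The $19d$ copies of subchannel 4 make up for this loss.

By (3), each block thus has slack at least $n/(L|\mathbb B'|)$. The whole channel has slack at least $6\theta n\ge\theta|\mathcal G|$, so $\beta\ge r+\theta$.

### C. Converse for the sum capacity

It remains to show that the sum capacity is $6r$ for every $M$. The proof uses one extended network for subchannel 1 and a different one for the rest.

Fix a code of length $n$. Each variable below collects its bits over all blocks and channel uses. For $j\in\{C,E_1,E_a,E_b\}$, let $I_j$ be the forms that user $j$ receives masked, before masking, and let $d_j$ be its number of input bits per use. Let $Z$ be the unmasked parity outputs of $C$. Let $U$ be the inputs of $A$ and $B$ in subchannels 1, 2 and 4, and let $d_0$ be their total number of private bits. Then $d_0+\sum_jd_j=6r$. Fano's inequality gives, up to $o(n)$,

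$$n(R_A+R_B)\le nd_0+H(U),\qquad nR_{E_s}\le nd_{E_s}-H(I_{E_s}),\qquad nR_C\le nd_C-H(I_C|Z).$$

It therefore suffices to prove

$$H(U)\le\sum_sH(I_{E_s})+H(I_C|Z).\tag{4}$$

Let $V$ and $J_s$ be the parts of $U$ and $I_{E_s}$ in subchannel 1. Since $\Gamma$ is torsion-free and residually finite, it has finite actions whose orbits all have at least $k$ points, for any $k$. Run independent copies of the code on such a lift. The copies of the $J_s$ determine the copies of $V$ up to one bit per orbit, block and channel use. Dividing by $|\Omega|$ and letting $k\to\infty$ gives

$$H(V)\le\sum_sH(J_s).\tag{5}$$

On the original channel, the forms of a transport determine the bits of $A$ and $B$ in it up to a common flip. Write $I_E=(I_{E_s})_s$. Then

$$H(U|V)\overset{(a)}{\le}H(I_E|V)+H(I_C|I_E)\overset{(b)}{\le}\sum_sH(I_{E_s}|J_s)+H(I_C|Z),\tag{6}$$

where $(a)$ holds because $(V,I_E,I_C)$ determines $U$. Step $(b)$ holds because $V$ determines each $J_s$ and $I_E$ determines $Z$. Adding (5) and (6) gives (4), which proves Theorem 3. ∎

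## VII. Conclusion

For two-user DICs, nearly optimal extended networks for the symmetric rate can be found by a finite search of explicit size. For three users no such procedure exists. For six users this remains true for binary linear channels with known sum capacity. We do not know whether $\beta$ is computable for binary linear channels with three, four or five users.

## Appendix A: Proof of Lemma 1

We first allow each replica of user 3 an independent random state, which selects its forms. A probe with non-blank probability $\pi$ gives two subchannels. In both, users 1 and 2 have inputs in $\mathcal X_1$ and $\mathcal X_2$.

- In the first, receivers 1 and 2 get nothing, and receiver 3 gets the form, a blank being read as zero. The expected count $G$ is $\pi n_3-\rho$.
- In the second, receivers 1 and 2 get their own inputs, and receiver 3 gets the form plus an input bit of its own. The expected count is $n_3+n_1\dim\mathcal X_1+n_2\dim\mathcal X_2-(\pi n_3-\rho)$.

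Choose $t\ge t_0$ to clear all denominators. By combining such subchannels in parallel and adding private bits, we obtain expected count $t\Phi+k|\mathcal G|$ for some integer $k$.

All draws of one replica can be generated from a uniform state in a field $\mathbb F_q$, where $q$ is a power of 2. Let $G(\mathbf s)$ be the count for a given vector of states. Changing one state changes $G(\mathbf s)$ by at most $d$, the number of output bits of user 3.

We now make the channel deterministic, using the inner-product extractor of Chor and Goldreich [14]. Give user 1 an extra input $U\in\mathbb F_q^N$ and user 3 an extra input $V\in\mathbb F_q^N$. Give user 2 another $N\log q$ private bits. Receiver 1 also observes $U$, receiver 3 also observes $(U,V)$, and the state is $\langle U,V\rangle$. Put $r_0=k+N\log q$.

Since $G_p$ is an average over $Q$, it is enough to treat constant $Q$. Let $\delta_U=N\log q-H(U)$, and define $\delta_V$ likewise.

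Expand each term of $G_p$ by the chain rule, taking the extra outputs first. Each copy of $U$ or $V$ contributes its entropy when it first appears, and nothing afterwards. The remaining outputs are conditioned on the current state and all earlier ones, so the linear count bounds their entropy. Thus

$$G_p(\mathcal G)\le|\mathcal G|N\log q-n_1\delta_U-n_3\delta_V+\mathbb E_p\,G(\mathbf s),\tag{7}$$

with equality for uniform $p$.

Let $\epsilon$ be the mean total variation distance between the uniform law and the law of $\langle U,V\rangle$ given $U$. The states are independent given all copies of $U$. Coupling them with uniform states gives

$$\big|\mathbb E_p\,G(\mathbf s)-t\Phi-k|\mathcal G|\big|\le d\,n_3\,\epsilon.\tag{8}$$

Put $c=dD$, and suppose $\delta_U,\delta_V\le c$. Call a value *heavy* if its probability exceeds $q^{-3N/4}$. Since $z\log z\ge-1$,

$$\delta_U\ge\Pr(U\text{ is heavy})\,\tfrac N4\log q-1,$$

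and likewise for $V$. Let $p_U^0,p_V^0$ be the two laws restricted to values that are not heavy. For a nontrivial additive character $\chi$ of $\mathbb F_q$, Parseval's identity gives

$$\sum_up_U^0(u)\Big|\sum_vp_V^0(v)\chi(\langle u,v\rangle)\Big|^2\le q^{-3N/4}\,q^N\sum_vp_V^0(v)^2\le q^{-N/2}.$$

Apply the Cauchy–Schwarz inequality, restore the heavy values, and sum over $\chi$. This yields

$$\epsilon\le q\Big(q^{-N/4}+\frac{8(c+1)}{N\log q}\Big).$$

Choose $N$ so that this bound gives $d\epsilon\le1$. Then (7) and (8) prove the first claim of the lemma, and also the second when $\delta_U,\delta_V\le c$.

Otherwise, for $D$-regular $\mathcal G$ we have $n_3=Dn_1$, so $n_1\delta_U+n_3\delta_V\ge dn_3$. This absorbs the error in (8), since $\epsilon\le1$. ∎

## Appendix B: Proof of Lemma 4

We begin with two facts about the list $x,xg,xt,xgt$.

If $g$ and $t$ have disjoint supports, its entries pair up for every $x$. Conversely,

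$$\text{if its entries pair up and } xt^2\ne x,\text{ then } xg=x.\tag{9}$$

Indeed, $x\ne xt$, and the pairing $x=xgt$, $xg=xt$ would give $xt^2=x$.

*Construction.* We reduce to two generators with the commutator device of Neumann and Neumann [15]. A *tile* is a pair $\tau=(c,P)$ with $c\in\{1,\dots,2|W|+1\}$ and $P\in\mathcal D$. Number the elements of $S$ and the tiles together by $j=1,\dots,m$. Give the $j$th of them, $y$, the position $\pi(y)=2^j-1$. Let $N=2^{m+1}$. The differences of ordered pairs of distinct elements of $\{2^j-1:0\le j\le m\}$ are distinct modulo $N$.

Put

$$b_y=a^{\pi(y)}ba^{-\pi(y)},\qquad t_\tau=[b_\tau,b],\qquad t_{\tau,i}=a^{-i}t_\tau a^i\quad(0\le i<N).$$

For $w\in W$, let $\hat w$ be obtained by replacing each $s$ by $b_s$. Let $\mathcal T$ consist of all the $t_{\tau,i}$. For each tile $\tau=(c,P)$, let $\mathcal P$ contain the pairs

- $(t_\tau,\hat w)$ for $w\in P$;
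- $(t_\tau,\hat w\,t_\tau\,\hat w^{-1})$ for $w\in W\setminus P$;
- $(t_\tau,b_s\,t_{\tau',i}\,b_s^{-1})$ for all $s\in S$, all tiles $\tau'$ and all $i\ne0$.

*The halting case.* Let $X$ carry an action in which all points pass. Join $x$ to $xw$ whenever $w\in W$ and $xw\ne x$. This graph has degree at most $2|W|$, so it has a proper coloring with $2|W|+1$ colors. The tile of $x$ consists of its color and the set of words in $W$ that fix it.

Let $\Omega=X\times\mathbb Z_k\times\mathbb Z_N$, and call the last coordinate the *layer*. Let $a$ add 1 to the layer. Let $b$ preserve the layers and act on $(x,z)$ as follows:

- on layer 0, by $z\mapsto-z$;
- on layer $\pi(s)$, by $x\mapsto xs$;
- on layer $\pi(\tau)$, by $z\mapsto z+1$ if $x$ has tile $\tau$;
- trivially in all other cases.

On layer $i$, the element $b_y$ acts as $b$ does on layer $i+\pi(y)$. Because the differences are distinct, $t_\tau$ acts trivially outside layer 0. On layer 0 it shifts $z$ by $\pm2$ at the points with tile $\tau$, and fixes the others.

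Hence each point of $\Omega$ lies on a $k$-cycle of some $t_{\tau,i}^2$. Also, $\hat w$ acts on layer 0 as $w$ does, so each pair in $\mathcal P$ has disjoint supports. All points are therefore consistent.

*The non-halting case.* Take any finite action, and let $\nu$ be the number of *bad* points, meaning those that are uncovered or inconsistent. Put

$$\Omega_0=\{x:xt_\tau^2\ne x\text{ for some }\tau\}.$$

Every covered point lies in some $\Omega_0a^i$, so $N|\Omega_0|\ge|\Omega|-\nu$.

Let $x\in\Omega_0$ be consistent, and choose $\tau=(c,P)$ with $xt_\tau^2\ne x$. Apply (9) to the three kinds of pairs. The first gives $x\hat w=x$ for $w\in P$. The second shows that $t_\tau$ fixes $x\hat w$ for $w\in W\setminus P$, and hence that $x\hat w\ne x$. The third shows that $xb_s$ is uncovered or lies in $\Omega_0$.

Thus $b_s$ maps all but at most $2\nu$ points of $\Omega_0$ into $\Omega_0$. Complete this partial map to a permutation of $\Omega_0$ for each $s\in S$. In the resulting action, each $w\in W$ agrees with $\hat w$ outside at most $2\nu|w|$ points. So at most $(1+2\ell)\nu$ points fail the test.

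Theorem 4 now gives $\lambda|\Omega_0|\le(1+2\ell)\nu$, which also holds if $\Omega_0$ is empty. The lemma follows with $L=\lceil1+N(1+2\ell)/\lambda\rceil$. ∎
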